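# Quantile Regression for Computer Experiments on a Fixed Domain under a Gaussian Copula Model

Claude

*Autonomous unpublished manuscript*

## Abstract

When a computer experiment on a bounded region is modeled by a Gaussian process with Matérn correlation, its regression slopes cannot be estimated consistently. We show that quantile regression behaves differently. We study the linear quantile model with a Gaussian copula, observed once on a space-filling design in a fixed dimension. The coefficient curves lie in a compact class of infinitely differentiable functions. The correlation function is an unknown member of a family with finite smoothness and small entropy.

Unless the model belongs to explicit finite-dimensional families over the realized range, maximum likelihood recovers every quantile hyperplane that the response surface meets. The probability levels of these hyperplanes cannot be recovered. The uniform error is $O(n^{-1/2+\epsilon})$ if the model is not location–scale over that range, and this covers every model in which an input is inactive on one interval of realized levels and active on another. For location–scale models satisfying a further nondegeneracy condition, the error is $O(n^{-1/4+\epsilon})$. For Matérn correlation, neither exponent can be improved locally uniformly. Among smooth models supported on the whole real line, exactly two families remain ambiguous however wide the realized range is: the normal location–scale models and a family of sinh-normal models.

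## 1 Introduction

Gaussian process (GP) models for computer experiments describe how the inputs affect the mean response. Motivated by the hot and cold regions of a data center, Liu (2014, Chapter 3) asked which inputs affect which *quantiles* when the outputs are correlated, allowing the answer to vary with the quantile. That dissertation penalizes the likelihood of an asymmetric Laplace process (Lum and Gelfand, 2012). It proves a rate of convergence and sparsity, assuming that the information grows in proportion to the sample size $n$. It leaves open a theory for infinitely many quantiles with different active inputs, and its Chapter 2 also defers fixed-domain asymptotics.

On a fixed input region the question appears to have no answer. For Matérn and similar correlations, linear functions belong to the Cameron–Martin space. Gaussian models with different slopes then have equivalent laws, so no estimator of the slopes is consistent. Bolin and Wallin (2024) and Datta and Stein (2025) give general results of this kind for smooth covariates. The obstruction also applies to Liu's model, which is Gaussian given one exponential variable.

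Existing quantile theory works in other regimes. Zheng et al. (2015) treat a continuum of quantiles for independent data, and Hallin et al. (2009) assume mixing on an increasing domain. Chen and Tokdar (2021) join all quantile levels through a Gaussian copula process, and regard near-independence within the observed region as necessary for inference on the marginal parameters. Fixed-domain likelihood theory mainly concerns the covariance parameters of Gaussian fields (Ying, 1993; Zhang, 2004; Qaqish et al., 2026; Simas and Wallin, 2026). For transformed Gaussian fields, Bachoc et al. (2020) study covariance estimation on increasing domains, and Bevilacqua and Araya (2026) study kriging on a fixed domain.

We consider the Chen–Tokdar model without a nugget. As in a computer experiment, the covariates are the coordinates of the process itself, so they have no independent variation to exploit. For smooth coefficient curves, and under the conditions of Section 3, there are three principal cases.

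1. **Heterogeneous effects.** Suppose the model is not location–scale over the realized range. Apart from a finite-dimensional family, the maximum likelihood estimator (MLE) recovers the quantile hyperplanes in that range at rate $n^{-1/2+\epsilon}$. Active inputs can then be selected at all these levels simultaneously.
2. **Location–scale models.** Apart from a finite-dimensional family, the rate is $n^{-1/4+\epsilon}$. For Matérn correlation we prove local lower bounds with exponents $1/2$ and $1/4$.
3. **Normal and certain sinh-normal models.** Even the entire response surface does not determine the hyperplanes.

Thus the failure of consistency in the usual GP model is exceptional. To our knowledge, consistency was not previously known for this model when the covariates are the coordinates. Our upper bounds require neither stationarity nor consistent estimation of the correlation function.

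The information comes from the local amplitude of the response. Local amplitude is also used to estimate diffusion coefficients (Florens-Zmirou, 1993) and spatial deformations (Anderson and Chatterjee, 2009). We extract it from the exact likelihood by combining the triangular maps of Knothe (1957) with the affinity argument of Barron and Cover (1991). We then determine when it fixes the hyperplanes. This last step is related to the theorem of Graf and Sauer (1924) on webs of straight lines, but we prove it directly.

Section 2 defines the model and the estimator, and Section 3 states the asymptotic results. Section 4 gives examples and Section 5 discusses open questions. All proofs are in Section 6.

## 2 Quantile regression with a Gaussian copula process

### 2.1 The model and its likelihood

Let $D=[0,1]^d$ with $d\ge1$ fixed, and let $f(x)=(1,x^T)^T$. For a curve $c=(c_0,\dots,c_d)^T:\mathbb R\to\mathbb R^{d+1}$, put $Q_c(x,z)=f(x)^Tc(z)$. Call $c$ *admissible* if it is $C^\infty$ and $Q_c(x,\cdot)$ is an increasing diffeomorphism of $\mathbb R$ for every $x\in D$. Denote the inverse by $T_c(x,\cdot)$. The model is
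$$Y(x)=f(x)^Tb\{Z(x)\},\tag{2.1}$$
where $b$ is admissible and $Z$ is a centered GP with unit variance and correlation function $R_0$. The $\tau$th quantile of $Y(x)$ is $f(x)^Tb\{\Phi^{-1}(\tau)\}$.

We observe $y_i=Y(x_i)$ for $i=1,\dots,n$, and write $Z_i=Z(x_i)$. For a correlation function $R$, let $\Sigma_R=[R(x_i,x_j)]$. With $\mathbf T_c=(T_c(x_i,y_i))_{i\le n}$, the log-likelihood is, up to a constant,
$$\ell_n(c,R)=-\tfrac12\mathbf T_c^T\Sigma_R^{-1}\mathbf T_c-\tfrac12\log|\Sigma_R|+\sum_{i=1}^n\log\partial_yT_c(x_i,y_i).$$
Given a parameter space $\mathcal B\times\mathcal R$, let $(\hat b,\hat R)$ be any element satisfying
$$\ell_n(\hat b,\hat R)\ge\sup_{\mathcal B\times\mathcal R}\ell_n-\lambda_n,\tag{2.2}$$
where $0\le\lambda_n\le n^{o(1)}$ is deterministic. This includes the MLE, and every penalized MLE whose penalty takes values in $[0,\lambda_n]$.

### 2.2 Quantile hyperplanes

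Each vector $b(z)$ defines a quantile hyperplane. Its probability level $\Phi(z)$ cannot be estimated consistently (Theorem 3.3), so we use two other labels.

The first is the intercept. The function $B_b=b\circ b_0^{-1}$ gives the coefficients of the hyperplane with a prescribed intercept.

The second is the fraction of outputs on or below the hyperplane. With $\hat Z_i=T_{\hat b}(x_i,y_i)$ and parentheses denoting order statistics, put
$$\beta^\circ(\tau)=b(Z_{(\lceil n\tau\rceil)}),\qquad \hat\beta(\tau)=\hat b(\hat Z_{(\lceil n\tau\rceil)}),\qquad 0<\tau\le1 .$$
For example, $\beta^\circ(0.9)$ is the true quantile hyperplane exceeded by about 10% of the runs.

### 2.3 Types of coefficient curves

Throughout, $I$ is a compact interval of positive length. Call $b$ *straight* on $I$ if $b'=s(z)\gamma$ there, for a positive function $s$ and a fixed vector $\gamma$. This is the location–scale model $Q_b=\mu(x)+A(x)H(z)$, with $\mu$ affine, $A=f^T\gamma>0$ and $H'=s$. In this case put $\phi=s'/s$. Otherwise call $b$ *curved* on $I$.

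Call $b$ *exceptional* on $I$ if there are a constant $\kappa$ and an affine function $L$ without zeros on $I$ such that one of the following holds on $I$:

- $b$ is straight and $L\phi=\kappa$;
- $b$ is curved and
$$(L\partial_z)^3b=\kappa\,(L\partial_z)b.\tag{2.3}$$

Both families are finite-dimensional. In the first, $H$ is a linear, exponential, power or logarithmic function.

## 3 Asymptotic properties

Let $\mathcal H(R)$ be the reproducing kernel Hilbert space of $R$. We use the following conditions.

**(A1)** The set $\mathcal B$ consists of admissible curves, contains $b$, and is compact under locally uniform convergence of all derivatives.

**(A2)** The function $R_0$ is Hölder continuous and belongs to $\mathcal R$. For some integer $q\ge1$ and constant $C$,
$$\|u\|_{\mathcal H(R)}\le C\|u\|_{C^q(D)}\qquad\text{for all }u\in C^\infty(D),\ R\in\mathcal R.$$
The logarithm of the $\epsilon$-covering number of $\mathcal R$ in the supremum norm is $O(\epsilon^{-\eta})$ for every $\eta>0$.

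**(A3)** For some $a>0$ and all large $n$, the design points are at least $n^{-1/a}$ apart, and each subcube of $D$ of side $\rho\ge n^{-a}$ contains at least $an\rho^d$ of them.

Condition (A1) allows infinite-dimensional classes and slopes that vanish on intervals. The norm bound in (A2) holds for stationary families with spectral densities bounded below by a fixed multiple of $(1+|\omega|)^{-2q}$. Thus (A2) covers isotropic and product Matérn correlations, and power exponential correlations with exponents below 2. Their ranges and smoothness parameters may be unknown within compact sets. The squared exponential correlation is excluded. Condition (A3) holds for regular grids, and almost surely for uniform random designs and random Latin hypercubes. Random designs are taken independent of $Z$ and are conditioned on.

We take a version of $Z$ with Hölder continuous paths. Its law has full support in $C(D)$, because $\mathcal H(R_0)$ is dense there. Hence the event $\{I\subset Z(D)\}$ has positive probability for every $I$.

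**Theorem 3.1.** *Suppose (A1)–(A3) hold. Almost surely, the following is true for every $I\subset Z(D)$ on which $b$ is not exceptional. There are increasing affine maps $m_n$ such that*
$$e_n:=\sup_{z\in I}|\hat b\{m_n(z)\}-b(z)|+\sup_{y\in b_0(I)}|B_{\hat b}(y)-B_b(y)|\longrightarrow0 .$$
*Moreover, $e_n=O(n^{-\alpha+\epsilon})$ for every $\epsilon>0$, where*

*(i) $\alpha=1/2$ if $b$ is curved on $I$;*

*(ii) $\alpha=1/4$ if $b$ is straight on $I$ and there is no nonzero affine $L$ for which $L^2\phi$ is affine on $I$.*

*These rates remain valid if the $n$th sample is generated by $b_n\in\mathcal B$ with $b_n-b=O(n^{-\alpha})$ uniformly on bounded sets.*

One may take $I=Z(D)$ whenever $b$ is not exceptional there. The next result concerns active sets that vary with the quantile. For $0<\alpha'<1/2$, define
$$\hat A_\tau=\{j\ge1:|\hat\beta_j(\tau)|>n^{-\alpha'}\}.$$

**Corollary 3.1.** *Suppose (A1)–(A3) hold. Almost surely on the event that $b$ is curved and not exceptional on $Z(D)$,*
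$$\sup_{0<\tau\le1}|\hat\beta(\tau)-\beta^\circ(\tau)|=O(n^{-1/2+\epsilon})\qquad\text{for every }\epsilon>0,$$
*and, for large $n$ and all $\tau\in(0,1]$ simultaneously,*
$$\{j\ge1:|\beta^\circ_j(\tau)|>2n^{-\alpha'}\}\subset\hat A_\tau\subset\{j\ge1:\beta_j^\circ(\tau)\ne0\}.$$
*This event occurs whenever some slope $b_j$ vanishes on a subinterval of $Z(D)$ but not on all of $Z(D)$.*

The lower bounds use a further condition, which holds for the Matérn and power exponential correlations above.

**(A4)** The function $R_0$ is a product of stationary correlation functions over a partition of the inputs into one or more groups. Each factor has a spectral density bounded above and below by positive multiples of a power of $1+|\omega|$.

**Theorem 3.2.** *Suppose (A4) holds, the design points are distinct and $b$ is admissible. Take $\alpha=1/2$, or take $\alpha=1/4$ if $b$ is straight on all of $\mathbb R$. For every $I$ and $\eta>0$ there is a smooth compactly supported function $u$, positive on $I$, with the following property. Let $b_n$ be obtained by adding $n^{-\alpha}u$ to the first slope of $b$. Then, for large $n$, $b_n$ is admissible and the laws of $(y_1,\dots,y_n)$ under $b$ and $b_n$ are within $\eta$ in total variation.*

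*If (A3) also holds and $y\in b_0(I)$, no estimator of $B(y)$ has error $o_p(n^{-\alpha})$ on $\{I\subset Z(D)\}$ both under $b$ and under all such sequences $b_n$.*

Theorem 3.1 covers these sequences when they lie in $\mathcal B$, so its exponents are locally optimal. The last theorem describes what cannot be learned. Consider the two forms
$$Q_b=\mu(x)+A(x)z,\qquad Q_b=\mu(x)+A(x)e^{\kappa z}-A^*(x)e^{-\kappa z}.\tag{3.1}$$
Here $\mu,A,A^*$ are affine, $A$ and $A^*$ are positive on $D$, $\kappa>0$, and $A^*/A$ is not constant. The marginals are respectively normal and sinh-normal, the latter being the $S_U$ family of Johnson (1949).

**Theorem 3.3.** *Suppose (A1)–(A3) hold.*

*(a) For every constant $t$, the curves $b$ and $b(\cdot+t)$ give equivalent laws to the surface $\{Y(x):x\in D\}$.*

*(b) If $b$ has neither form in (3.1), there is an interval $I$ such that, almost surely on $\{I\subset Z(D)\}$, $B_{\hat b}\to B_b$ uniformly on $b_0(Z(D))$.*

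*(c) If $b$ has a form in (3.1), there is an admissible $c$ that shares no hyperplane with $b$ and gives an equivalent law to the surface. No estimator has the property in (b) under both curves.*

## 4 Examples

**An input that affects only high outputs.** Let $Y(x)=\mu(x)+Z(x)+x^{(1)}u\{Z(x)\}$, where $\mu$ is affine and $x^{(1)}$ is the first input. Let $u$ be smooth, nondecreasing, zero on $(-\infty,1]$ and positive elsewhere. On the event $\min Z<1<\max Z$, Corollary 3.1 applies. In particular, the slopes of $\mu$ are estimated at rate $n^{-1/2+\epsilon}$, although they are not consistently estimable when $u\equiv0$. On the event $\max Z<1$, the outputs coincide with those of the Gaussian model. This is why the results refer to the realized range.

**Analytic effects.** Suppose $b$ is analytic and $b',b'',b'''$ are linearly independent at some point. Then $b$ is curved and not exceptional on every interval, so the conclusions of Corollary 3.1 hold with probability one.

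**Logistic errors.** Suppose $b$ is straight on $\mathbb R$ and $H$ is analytic. If $L^2\phi$ is affine on an interval, it is affine on $\mathbb R$. If $L$ has a zero, this affine function has a double zero and vanishes. Hence the condition in (ii) fails only when $\log H'$ is a polynomial of degree at most two. For logistic errors the exponent is therefore $1/4$. The lower bound concerns an analyst who does not know in advance that the model is location–scale.

## 5 Discussion

In model (2.1), heterogeneous effects generally make the quantile hyperplanes estimable from one realization on a bounded region. The conclusion relies on the Gaussian copula and on linearity at all levels. It does not follow from a restriction on a single quantile.

Three questions remain. First, we determine the exponents but neither remove the factor $n^\epsilon$ nor obtain a limit distribution, so the full oracle property sought by Liu (2014) is not proved here. Second, the dimension is fixed and the curves are infinitely differentiable. Third, we do not address the computation of (2.2) for large designs.

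## 6 Appendix

### 6.1 Lemmas

Constants $C$ do not depend on $n$. Subscripts $z$ and $t$ denote partial derivatives. The $n$th sample is generated by $b_n\in\mathcal B$, which includes the case $b_n=b$. Define
$$\psi_{c,b}(x,z)=T_c\{x,Q_b(x,z)\}.$$

Call a family *smoothly bounded* if it is bounded in $C^r$ on compact sets for every $r$. By (A1) and implicit differentiation, the functions $T_c$, $\log\partial_yT_c$, $\psi_{c,b}$ and $\log\partial_z\psi_{c,b}$, for $b,c\in\mathcal B$, form smoothly bounded families. We use three standard facts about such a family on a fixed box.

- **(F1)** Its $\epsilon$-entropy in $C^1$ is $O(\epsilon^{-\eta})$ for every $\eta>0$ (Kolmogorov and Tikhomirov, 1959).
- **(F2)** Its members satisfy $\|u\|_{C^j}\le C_{j,\eta}\|u\|_\infty^{1-\eta}$ for $0<\eta<1$, by the Gagliardo–Nirenberg inequality.
- **(F3)** On an interval, $\|u\|_\infty\le C_\delta(\sup_G|u|+n^{-1})$ for every $n^{-\delta}$-dense subset $G$. This follows by Lagrange interpolation at $r>1/\delta$ points of $G$ with spacings of order $n^{-\delta}$.

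Write $\Sigma_R=\Gamma_R\Gamma_R^T$, with $\Gamma_R$ lower triangular and with positive diagonal. For $\vartheta=(c,R)$, let $p_\vartheta$ be the density of the outputs, and let $\vartheta_0=(b_n,R_0)$. Define
$$a_i(R)=\log\frac{(\Gamma_R)_{ii}}{(\Gamma_{R_0})_{ii}},\qquad \Lambda_i(\vartheta)=\log\partial_z\psi_{c,b_n}(x_i,Z_i)-a_i(R).$$
The first lemma needs only that the correlation matrices be nonsingular.

**Lemma 6.1.** *For every $\vartheta$,*
$$E_{\vartheta_0}\Big[(p_\vartheta/p_{\vartheta_0})^{1/2}\prod_{i=1}^n\cosh\{\Lambda_i(\vartheta)/2\}\Big]\le1 .$$

*Proof.* The map $U_\vartheta(y)=\Gamma_R^{-1}\mathbf T_c$ is triangular, with diagonal derivatives $J_{\vartheta,i}=\partial_yT_c(x_i,y_i)/(\Gamma_R)_{ii}>0$. If $\varphi_n$ is the standard normal density on $\mathbb R^n$, then
$$p_\vartheta=\varphi_n(U_\vartheta)\prod_iJ_{\vartheta,i},\qquad \Lambda_i=\log(J_{\vartheta,i}/J_{\vartheta_0,i}).$$
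The average $\bar U=(U_\vartheta+U_{\vartheta_0})/2$ is triangular with positive diagonal derivatives, so it is injective. A change of variables and the log-concavity of $\varphi_n$ give
$$1\ge\int\varphi_n(\bar U)\prod_i\frac{J_{\vartheta,i}+J_{\vartheta_0,i}}2\,dy\ge\int(p_\vartheta p_{\vartheta_0})^{1/2}\prod_i\cosh(\Lambda_i/2)\,dy.\qquad\square$$

**Lemma 6.2.** *Under (A1)–(A3), almost surely $\sum_i\Lambda_i(\hat b,\hat R)^2\le n^{o(1)}$.*

*Proof.* The quantity $v^T\Sigma_R^{-1}v$ is the least squared $\mathcal H(R)$ norm of an interpolant of $v$. Interpolating with disjoint smooth bumps, (A2) and (A3) show that $\Sigma_R$ is nonsingular and $\|\Sigma_R^{-1}\|\le n^C$, uniformly in $R$.

Each $(\Gamma_R)_{ii}^2$ is a ratio of leading principal minors. Hence $\Sigma_R^{-1}$, $\log|\Sigma_R|$ and $a_i(R)$ are $n^C$-Lipschitz in $R$ for the supremum norm.

Fix $M$ and $\eta>0$. On $\{\|Z\|_\infty\le M\}$ the outputs lie in a fixed bounded interval. By (F1) and (A2), there is a deterministic net in $\mathcal B\times\mathcal R$, of log-cardinality at most $n^{o(1)}$, that approximates $\ell_n$ and every $\Lambda_i$ within $1/n$ on this event.

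Apply Lemma 6.1, Markov's inequality, a union bound and the Borel–Cantelli lemma. Almost surely, for large $n$, every $\vartheta$ in the net satisfies
$$\tfrac12\{\ell_n(\vartheta)-\ell_n(\vartheta_0)\}+\sum_i\log\cosh\{\Lambda_i(\vartheta)/2\}\le n^\eta .$$
By (2.2), it follows that $\sum_i\log\cosh\{\Lambda_i(\hat b,\hat R)/2\}\le2n^\eta$ for large $n$. Since
$$t^2\le C\{\log\cosh(t/2)+\log^2\cosh(t/2)\},$$
the sum of squares is $O(n^{2\eta})$. Let $M\to\infty$ and $\eta\to0$ along sequences. $\square$

The next lemma removes the unknown numbers $a_i(\hat R)$.

**Lemma 6.3.** *Assume (A2) and (A3), and let $\mathcal F$ be a deterministic smoothly bounded family on $D\times\mathbb R$. Almost surely, the following holds for all sequences $F_n\in\mathcal F$ and $R_n\in\mathcal R$ satisfying*
$$\sum_i\{F_n(x_i,Z_i)-a_i(R_n)\}^2\le n^{o(1)}.$$
*For every $j$ and $\epsilon>0$ there is $\delta>0$ such that, for large $n$, the function $\partial_zF_n$ and its derivatives of order at most $j$ are bounded by $n^{-1/2+\epsilon}$ on an $n^{-\delta}$-dense subset of the graph of $Z$.*

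*Proof.* *Step 1: independent local perturbations.* Fix $M$ and a small $\eta>0$. Put $k=\lceil n^\eta\rceil$ and $\sigma=k^{-2q-1}$. Divide $D$ into $k^d$ equal cells, and each cell into $k^d$ equal cubes.

For each cube $G$, let $G'$ be the concentric cube of half the side. Take a smooth $\chi_G$, supported in the interior of $G$ and equal to 1 on $G'$, with $\|\chi_G\|_{C^q}\le Ck^{2q}$. By (A2), for large $n$ and every vector $v$,
$$\Big\|\sigma\sum_Gv_G\chi_G\Big\|_{\mathcal H(R_0)}\le|v|.$$
Therefore $R_0-\sigma^2\sum_G\chi_G\otimes\chi_G$ is positive semidefinite. In law, we may write
$$Z_i=W_i+\sigma\sum_G\xi_G\chi_G(x_i),$$
where the $\xi_G$ are independent standard normal variables, independent of $W=(W_i)$.

Fix a function $F$ and numbers $a_i$, and put
$$V_G(t)=\sum_{x_i\in G'}\{F(x_i,Z_i+\sigma t)-a_i\}^2.$$
Call $G$ *loose* if $\{t\in[-1,1]:V_G(t)\le k\}$ has measure at least $1/4$.

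Given $W$, let $N$ be the set of values of $\xi_G$ for which $V_G(0)\le k$. The event that $V_G(0)\le k$ and $G$ is not loose is $\{\xi_G\in N^*\}$, where
$$N^*=\{v\in N:|N\cap[v-1,v+1]|<1/4\}.$$
The set $N^*$ meets every unit interval in measure at most $1/4$. Its normal probability is thus at most $\frac14\sum_{l\in\mathbb Z}\sup_{[l,l+1]}\varphi_1<\frac12$. These events are conditionally independent over $G$, so
$$P\Big[\sum_i\{F(x_i,Z_i)-a_i\}^2\le k\text{ and some cell has no loose cube}\Big]\le k^d2^{-k^d}.$$

The pairs $(F,(a_i(R))_i)$ have a $1/n$-net of log-cardinality at most $n^{o(1)}$. Here we use the supremum norm on $D\times[-M-1,M+1]$ for $F$ and the maximum norm for $(a_i)$. Apply a union bound and Borel–Cantelli. Almost surely on $\{\|Z\|_\infty\le M\}$, for large $n$, every cell contains a cube $G$ such that the function $V_G$ formed from $(F_n,R_n)$ is at most $4k$ on a subset of $[-1,1]$ of measure $1/4$.

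*Step 2: derivatives in such a cube.* Choose a fixed $r\ge j+1$ with $\sigma^r\le1/n$. For $|t|\le1$, Taylor's theorem gives
$$F_n(x_i,Z_i+\sigma t)-a_i(R_n)=P_i(t)+O(1/n),$$
with $P_i$ a polynomial of degree at most $r$. Remez's inequality states that a polynomial of degree $2r$, bounded by 1 on a subset of $[-1,1]$ of measure $1/4$, is bounded by $C_r$ on $[-1,1]$. Apply it to $\sum_{x_i\in G'}P_i^2$, and use $\sup_{[-1,1]}P_i^2\le C\int_{-1}^1P_i^2$. We obtain
$$\sum_{x_i\in G'}\sup_{|t|\le1}\{F_n(x_i,Z_i+\sigma t)-a_i(R_n)\}^2\le Ck.\tag{6.1}$$

Let $\nu\in(0,1]$ be a Hölder exponent of $Z$, and put $\rho=\sigma^{2/\nu}$. Let $x^*$ be the center of $G$, let $z^*=Z(x^*)$, and let $G''$ be the cube of side $\rho$ centered at $x^*$. For large $n$ we have $G''\subset G'$, $\rho\le\sigma/2$, and $|Z-z^*|\le\sigma/2$ on $G''$. With $\tilde F(x,z)=F_n(x,z)-F_n(x,z^*)$, inequality (6.1) gives
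$$\sum_{x_i\in G''}\tilde F(x_i,z)^2\le Ck\qquad\text{for }|z-z^*|\le\rho.$$

On $G''\times[z^*-\rho,z^*+\rho]$, the function $\tilde F$ is within $C/n$ of its Taylor polynomial of degree $r$ at $(x^*,z^*)$. A polynomial of degree $r$ on $G''$ has modulus at least half its maximum on some subcube of side $\rho/C$. If $\eta$ is small, (A3) places at least $n\rho^d/C$ design points in that subcube. Hence $|\tilde F|\le C\{k/(n\rho^d)\}^{1/2}$ throughout the box.

By equivalence of norms on polynomials, the derivatives of $\tilde F$ at $(x^*,z^*)$ of order at most $j+1$ are bounded by
$$C\rho^{-j-1}\{k/(n\rho^d)\}^{1/2}.$$
Since $\rho^{-1}=k^{(4q+2)/\nu}$, this is eventually below $n^{-1/2+\epsilon}$ if $\eta$ is small enough. Also $\partial_z\tilde F=\partial_zF_n$, and the points $(x^*,z^*)$, one from each cell, are $Ck^{-\nu}$-dense in the graph. Countably many choices of $(M,\eta)$ suffice. $\square$

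The next two lemmas are deterministic.

**Lemma 6.4.** *Let $S=s_0(z)+ts_1(z)$ and $\zeta=p_0(t)+p_1(t)z$ be real formal power series about $(t,z)=(0,z_0)$, both with nonzero constant term. Suppose*
$$S_z\zeta^2+2S_t\zeta+S(\zeta_t+\zeta\zeta_z)=0.\tag{6.2}$$
*Put $L=\zeta(0,\cdot)$. Then there is a constant $\kappa$ such that $(L\partial_z)^2(Ls_i)=\kappa Ls_i$ for $i=0,1$. If $s_1/s_0$ is constant, then so is $Ls_0'/s_0$.*

*Proof.* Divide (6.2) by $S$ and take the coefficients of $(z-z_0)^0$ and $(z-z_0)^1$. This expresses $(p_0',p_1')$ as an analytic function of $(t,p_0,p_1)$. Dividing instead by $\zeta^2$ and taking the coefficients of $t^0$ and $t^1$ gives a linear analytic system for $(s_0,s_1)$. Formal solutions of such differential equations converge, so $S$ and $\zeta$ are analytic near $(0,z_0)$.

We claim that $\zeta=L(z)/r(t)$ for some function $r$. Otherwise $p_1\not\equiv0$ and $v=-p_0/p_1$ is not constant. Choose small $t_1,t_2,t_3$ with $p_1(t_i)\ne0$, with the $v(t_i)$ distinct, and with $v'(t_3)\ne0$.

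Equation (6.2) at $t_1$ and $t_2$ is a linear system for $(s_0,s_1)$ whose coefficients are rational in $z$, with poles only at $v(t_1)$ and $v(t_2)$. Thus $(s_0,s_1)$ continues analytically along a complex path to $v(t_3)$, and (6.2) persists for every small $t$. Near $(t_3,v(t_3))$, write
$$S=\{z-v(t)\}^j\tilde S,\qquad \tilde S(t,v(t))\not\equiv0,$$
with $j$ a nonnegative integer. The coefficient of $\{z-v(t)\}^j$ in (6.2) is $-(2j+1)p_1v'\tilde S(t,v(t))$. It is not identically zero, and this contradiction proves the claim.

With $V=LS$, equation (6.2) becomes
$$LV_z=r'V-2rV_t.\tag{6.3}$$
Since $V_{tt}=0$, differentiating twice in $t$ gives $r'''=0$. Consequently
$$(L\partial_z)^2V=(r'-2r\partial_t)^2V=(r'^2-2rr'')V,$$
and $\kappa=r'^2-2rr''$ is constant. The last assertion follows on dividing (6.3) by $V$ at $t=0$. $\square$

Call a function *flat* at a point if it vanishes there together with all its derivatives.

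**Lemma 6.5.** *Let $b$ and $c$ be admissible, with $b$ not exceptional on $I$, and put $\psi=\psi_{c,b}$. Suppose that for every $z\in I$ there is $x\in D$ such that $\psi_{zz}$ is flat at $(x,z)$. Then $c\circ m=b$ on $I$ for an increasing affine map $m$.*

*Proof.* *Step 1: reduction to Lemma 6.4.* Let $\psi_{zz}$ be flat at $(x_0,z_0)$. By the implicit function theorem, $\psi$ extends to a full neighborhood of this point even if $x_0\in\partial D$. For a direction $e\in\mathbb R^d$, define
$$S(t,z)=f(x_0+te)^Tb'(z),\qquad \zeta(t,z)=-\frac{\partial_e\psi}{\psi_z}(x_0+te,z).$$
Along a solution of $dz/dt=\zeta$, the value $w=\psi(x_0+te,z)$ is constant. Hence $Q_b(x_0+te,z)=Q_c(x_0+te,w)$ is affine in $t$ along that solution. Setting its second derivative to zero gives (6.2).

Flatness implies that the Taylor series of $\zeta$ is affine in $z$. Lemma 6.4 therefore applies to the Taylor series of $S$ and $\zeta$ whenever $\partial_e\psi(x_0,z_0)\ne0$.

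*Step 2: there is an open interval $I_0\subset I$ such that $\nabla_x\psi=0$ at every flat point with $z_0\in I_0$.*

First let $b$ be straight. Suppose $\phi\phi''=2\phi'^2$ throughout $I$. Then $1/\phi$ is affine on each component of $\{\phi\ne0\}$, so $\phi$ cannot tend to zero at an end of a component. Thus either $\phi\equiv0$ or $1/\phi$ is affine on $I$, and $b$ is exceptional. We may therefore choose $I_0$ on which $\phi\phi''\ne2\phi'^2$. If $\nabla_x\psi(x_0,z_0)\ne0$, Lemma 6.4 makes the Taylor series of $\phi$ a multiple of $1/L$. This gives $\phi\phi''=2\phi'^2$ at $z_0$, a contradiction.

Now let $b$ be curved, and let $O$ be a component of the nonempty set $\{z\in I:b'\wedge b''\ne0\}$. On $O$, write the orthogonal projection of $b'''$ onto the span of $b'',b'$ as $ub''+vb'$. Equation (2.3) reads
$$b'''=-\frac{3L'}{L}b''+\frac{\kappa-L'^2}{L^2}b',$$
so it implies
$$b'''=ub''+vb',\qquad u'=u^2/3,\qquad v'=2uv/3.\tag{6.4}$$
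Conversely, suppose (6.4) holds throughout $O$. Then $L=\exp(-\int u/3)$ is affine, $vL^2$ is constant, and $L^3b'\wedge b''$ is a nonzero constant. Neither $L$ nor $b'\wedge b''$ can vanish at an end of $O$. Hence $O=I$ and $b$ is exceptional. We may therefore choose $I_0\subset O$ on which (6.4) fails everywhere.

Suppose $z_0\in I_0$ and $\nabla_x\psi(x_0,z_0)\ne0$. Put
$$s_0=f(x_0)^Tb',\qquad s_e=(0,e^T)b',\qquad w_e=s_0s_e'-s_0's_e .$$
The set $\mathcal E$ of directions with $w_e(z_0)\,\partial_e\psi(x_0,z_0)\ne0$ is open and dense. For $e\in\mathcal E$, Lemma 6.4 shows that the Taylor series of $s_0$ and $s_e$ solve
$$s''=-\frac{3L_e'}{L_e}s'+\frac{\kappa_e-L_e'^2}{L_e^2}s.\tag{6.5}$$
After rescaling $L_e$ and $\kappa_e$, their Wronskian is $w_e=L_e^{-3}$.

Take $e_1,e_2\in\mathcal E$ and $t\ne0$ with $e=e_1+te_2\in\mathcal E$. Since $w_e$ is linear in $e$,
$$L_{e_1}^{-3}+tL_{e_2}^{-3}=L_e^{-3}.$$
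If $L_{e_2}/L_{e_1}$ were not constant, it would equal a cube root of $-t$ at some finite complex point. The left side would vanish there, whereas the right side has no finite zero. So all the $L_e$ are proportional, and the first coefficient in (6.5) does not depend on $e$. Neither does the second, because $s_0$ is a common solution with $s_0(z_0)\ne0$.

Since $\mathcal E$ spans $\mathbb R^d$, the Taylor series of $b$ solves (2.3). Thus (6.4) holds at $z_0$, a contradiction.

*Step 3: agreement on $I_0$.* Differentiate $Q_c(x,\psi)=Q_b(x,z)$ in $x$ at a flat point with $z_0\in I_0$. Step 2 shows that $c\{\psi(x_0,z_0)\}$ and $b(z_0)$ have the same slopes, and hence the same intercept. Thus $\psi(x,z)=m(z)$ does not depend on $x$ for $z\in I_0$. Flatness gives $m''=0$ on $I_0$. Extend $m$ affinely and replace $c$ by $c\circ m$. This preserves the hypothesis and gives $c=b$ on $I_0$.

*Step 4: agreement on $I$.* Let $\varrho(x,y)$ be $f^Tc''/(f^Tc')^2$ evaluated at $T_c(x,y)$. The chain rule gives
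$$f^Tb''(z)=\{f^Tb'(z)\}^2\varrho\{x,f^Tb(z)\}+f^Tc'(\psi)\,\psi_{zz}.$$
For $u,v\in\mathbb R^{d+1}$, let $\Psi_x(u,v)$ be the coefficient vector of the first-order Taylor polynomial at $x$ of
$$x'\longmapsto\{f(x')^Tv\}^2\varrho\{x',f(x')^Tu\}.$$
Then $c''=\Psi_x(c,c')$ for every $x$, while $b''(z)=\Psi_x\{b(z),b'(z)\}$ whenever $\psi_{zz}$ is flat at $(x,z)$. The maps $\Psi_x$ are Lipschitz on bounded sets, uniformly in $x$. Hence $h=c-b$ satisfies $|h''|\le C(|h|+|h'|)$ on $I$. Since $h=0$ on $I_0$, Gronwall's inequality gives $h=0$ on $I$. $\square$

The last lemma is used for the lower bounds. Write $\Sigma=\Sigma_{R_0}$. Condition (A4) implies the norm bound of (A2) for $R_0$.

**Lemma 6.6.** *Assume (A4). There is an integer $r$ with the following property. Let $\psi=z+v(x)+g(x,z)$, where $v$ and $g$ are smooth, $|g_z|\le1/2$, and $g=0$ for $|z|\ge M$. Let $P_\psi$ be the law of a vector $(z_i)$ for which $(\psi(x_i,z_i))$ is $N(0,\Sigma)$. Then, for every design of distinct points,*
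$$\mathrm{KL}\{N(0,\Sigma),P_\psi\}\le\|v\|^2_{\mathcal H(R_0)}+C_Mn\|g\|_{C^r}^2 .$$

*Proof.* Put $\mathbf g=(g(x_i,Z_i))$ and $\mathbf v=(v(x_i))$. Gaussian integration by parts shows that the divergence equals
$$\tfrac12E(\mathbf v+\mathbf g)^T\Sigma^{-1}(\mathbf v+\mathbf g)+\sum_iE\{g_z-\log(1+g_z)\}(x_i,Z_i).$$
It suffices to prove $E\,\mathbf g^T\Sigma^{-1}\mathbf g\le C_Mn\|g\|_{C^r}^2$.

Extend $g$ to a compactly supported function on $\mathbb R^{d+1}$ with comparable $C^r$ norm. By Fourier inversion and Minkowski's inequality, it is enough to treat $g=\exp(\mathrm i\xi^Tx+\mathrm itz)$ and obtain the bound $Cn(1+|\xi|+|t|)^C$ for the Hermitian form. The second-moment kernel of this process is
$$\sum_{k\ge0}e^{-t^2}\frac{t^{2k}}{k!}\,e^{\mathrm i\xi^T(x-x')}R_0(x,x')^k.$$

Let $F$ be the spectral density of one factor of $R_0$. If $k$ frequencies sum to $\omega$, one has norm at least $|\omega|/k$. Hence
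$$F^{*k}(\omega)\le k\sup_{|\omega'|\ge|\omega|/k}F(\omega')\le Ck^CF(\omega).$$
Also $F(\omega-\xi)\le C(1+|\xi|)^CF(\omega)$. Multiply these bounds over the factors. For $k\ge1$, the matrix with entries $e^{\mathrm i\xi^T(x_i-x_j)}R_0(x_i,x_j)^k$ is then at most $Ck^C(1+|\xi|)^C\Sigma$ in the semidefinite order. Its trace against $\Sigma^{-1}$ is at most $Cnk^C(1+|\xi|)^C$.

For $k=0$, the trace is at most $\|e^{\mathrm i\xi^Tx}\|^2_{\mathcal H(R_0)}\le C(1+|\xi|)^{2q}$. Poisson moments grow polynomially in $t^2$, so summing over $k$ completes the proof. $\square$

### 6.2 Proof of Theorem 3.1

Fix an outcome for which Lemmas 6.2 and 6.3 hold, with $\mathcal F=\{\log\partial_z\psi_{c,\tilde c}:c,\tilde c\in\mathcal B\}$. The excluded null set does not depend on $I$.

*Normalization.* Fix $z_0\in I$, and let $m_n$ be the tangent line at $z_0$ to $\psi_{\hat b,b_n}(0,\cdot)$. The coefficients of $m_n$ and $m_n^{-1}$ are bounded. Put
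$$c_n=\hat b\circ m_n,\qquad h=c_n-b_n,\qquad g=\psi_{c_n,b_n}-z,\qquad \Delta=\sup_I|h|.$$
The functions $c_n$, $h$ and $g$ are smoothly bounded. The intercept component of $h$ satisfies
$$h_0(z_0)=h_0'(z_0)=0.\tag{6.6}$$
Since $g=T_{c_n}(x,Q_{b_n})-T_{c_n}(x,Q_{c_n})$, we also have
$$|g|\le C\Delta\quad\text{on }D\times I.\tag{6.7}$$

Use $\psi_{zz}=\psi_z\,\partial_z\log\psi_z$ and $I\subset Z(D)$. Lemmas 6.2 and 6.3 give the following property.

**(P)** For every $j$ and $\epsilon'>0$ there is $\delta>0$ such that, for large $n$, an $n^{-\delta}$-dense set of levels $z^*\in I$ has points $x^*\in D$ at which $g_{zz}$ and its derivatives up to order $j$ are uniformly $O(n^{-1/2+\epsilon'})$.

*Consistency.* By (A1), every subsequence of $c_n$ has a further subsequence converging, with all derivatives, to an admissible $c$. Fix $z\in I$. By (P), for each $j$ the set of $x$ at which $\partial_z^2\psi_{c,b}$ vanishes to order $j$ at $(x,z)$ is nonempty. These compact sets decrease with $j$, so they have a common point.

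Lemma 6.5 gives $\psi_{c,b}=m(z)$ on $D\times I$ with $m$ affine. By the normalization, $m$ is the identity. Hence $\Delta\to0$.

We have $B_{\hat b}=B_{c_n}$, and these functions are uniformly Lipschitz on bounded sets. Therefore $e_n\le C\sup_I|c_n-b|$, and it remains to bound $\Delta$.

*Expansion.* Suppose that $\Delta\ge n^{-\alpha+\epsilon}$ along a subsequence, for some $\epsilon\in(0,\alpha)$. Write $o_*(\Delta^l)$ for a function whose $C^j$ norm on $D\times I$ is $o(\Delta^l)$ for every $j$. By (F2), a smoothly bounded function that is $O(\Delta^{l+\eta})$ for some $\eta>0$ is $o_*(\Delta^l)$.

Again by (F2), every derivative of $h$ on $I$ is $O(\Delta^{1-\eta})$ for every $\eta>0$. Moreover, $\|b_n-b\|_{C^2(I)}=O(\Delta^{1+\eta})$ for some $\eta>0$.

Put $S=f^Tb'$, $\phi=S_z/S$ and $K=f^Th/S$. In the straight case this $\phi$ agrees with that of Section 2.3. Expanding $f^Tc_n(z+g)=f^Tb_n(z)$ about $z\in I$ and using (6.7) gives, for some $\eta>0$,
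$$K+g+(K_z+\phi K)g+\tfrac12\phi g^2=O(\Delta^{2+\eta}).$$
In particular $g=-K+O(\Delta^{3/2})$. Substituting this back yields
$$g=-K+KK_z+\tfrac12\phi K^2+o_*(\Delta^2)=-K+o_*(\Delta).\tag{6.8}$$

*Case (i).* The function $S^3K_{zz}$ is a polynomial in $x$ of degree at most three. Apply (P) with $j=3$ and $\epsilon'=\epsilon/2$. By (6.8), the coefficients of this polynomial are $o(\Delta)$ at the levels $z^*$. By (F3), they are $o(\Delta)$ throughout $I$. Thus $K_{zz}=o(\Delta)$ uniformly on $D\times I$.

Evaluate $K$ at $d+1$ affinely independent points and apply the Arzelà–Ascoli theorem. Along a subsequence, $h/\Delta$ converges in $C^1(I)$ to some $h^*\ne0$, and $K^*=f^Th^*/f^Tb'$ is affine in $z$.

Since $b$ is curved, there are $z_1,z_2,z_3\in I$ with the $b'(z_i)$ pairwise nonproportional. The three functions $K^*(\cdot,z_i)$ satisfy a linear relation with nonzero coefficients. By homogeneity, this is an identity of rational functions of $f\in\mathbb R^{d+1}$. Their denominators vanish on distinct hyperplanes, so none of them can have a pole. Each is therefore constant.

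It follows that $K^*$ does not depend on $x$ and equals $h_0^*/b_0'$. This function is affine and has a double zero by (6.6). Hence $h^*=0$, a contradiction.

*Case (ii).* Put $k=h/s$, so that $K=f^Tk/f^T\gamma$. The function
$$(f^T\gamma)^2\,\partial_z^2(-K+KK_z+\tfrac12\phi K^2)$$
is a quadratic form in $f$. Since $\Delta^2\ge n^{-1/2+2\epsilon}$, the same use of (P), (6.8) and (F3) shows that its coefficients are $o(\Delta^2)$. Thus, for each fixed $v\in\mathbb R^{d+1}$, uniformly on $I$,
$$-(v^T\gamma)\,v^Tk''+\big\{(v^Tk)(v^Tk')+\tfrac12\phi\,(v^Tk)^2\big\}''=o(\Delta^2).\tag{6.9}$$

Using a basis of vectors with $v^T\gamma\ne0$, we obtain $k''=O(\Delta^{3/2})$, and hence $k''=o_*(\Delta)$. Along a subsequence, $k/\Delta$ therefore converges in $C^3(I)$ to a nonzero affine function $k^*$.

Now take $v\perp\gamma$, divide (6.9) by $\Delta^2$, and pass to the limit. The product $(v^Tk^*)(v^Tk^*)'$ is affine, so
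$$\{\phi\,(v^Tk^*)^2\}''=0 .$$
The hypothesis in (ii) forces $v^Tk^*=0$. Hence $k^*=L\gamma$ for an affine $L$. Since $\gamma_0>0$, (6.6) gives $L=0$, a contradiction. $\square$

### 6.3 Proof of Corollary 3.1

Take $I=Z(D)$ and $b_n=b$ in the preceding proof. Replacing $\hat b$ by $c_n$ leaves $\hat\beta$ unchanged and gives $\hat Z_i=\psi_{c_n,b}(x_i,Z_i)$.

Let $z=Z_{(l)}$. By monotonicity and (6.7), at least $l$ of the $\hat Z_i$ are at most $z+C\Delta$, and at least $n-l+1$ are at least $z-C\Delta$. Hence $|\hat Z_{(l)}-Z_{(l)}|\le C\Delta$ for all $l$. This gives $\sup_\tau|\hat\beta(\tau)-\beta^\circ(\tau)|\le C\Delta$, and the rate and both inclusions follow.

Each component of a straight curve is constant or strictly monotone, and every solution of (2.3) is analytic on $I$. In neither case can a component vanish on a subinterval without vanishing throughout. This proves the last assertion. $\square$

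### 6.4 Proof of Theorem 3.2

Choose $M$ with $I\subset[-M,M]$ and $P(\|Z\|_\infty>M)<\eta/2$. Let $\chi$ be smooth and compactly supported, with $\chi=1$ on $[-M,M]$. Take $s=1$ if $\alpha=1/2$, and take $s$ from Section 2.3 if $\alpha=1/4$. Set $u=t_0\chi s$ and $t=t_0n^{-\alpha}$, where $t_0>0$.

For small $t$ the curve $b_n$ is admissible. The map $\psi=\psi_{b_n,b}$ is smooth in $(x,z,t)$ and equals $z$ outside the support of $\chi$. The transformed data $(T_b(x_i,y_i))$ have law $N(0,\Sigma)$ under $b$ and law $P_\psi$ under $b_n$.

If $\alpha=1/2$, then $\|\psi-z\|_{C^r}\le Ct$. Lemma 6.6 bounds the divergence by $Ct_0^2$, and Pinsker's inequality gives the claim for small $t_0$.

If $\alpha=1/4$, implicit differentiation at $t=0$ gives
$$\psi=z-t\chi(z)\frac{x^{(1)}}{A(x)}+t^2g,$$
where $g$ has fixed compact support and bounded $C^r$ norm. Define $\tilde\psi=z-tx^{(1)}/A(x)+t^2g$. By Lemma 6.6,
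$$\mathrm{KL}\{N(0,\Sigma),P_{\tilde\psi}\}\le C(t^2+nt^4)=Ct_0^4+o(1).$$
The densities of $P_\psi$ and $P_{\tilde\psi}$ agree on $[-M,M]^n$. Hence the total variation distance between $N(0,\Sigma)$ and $P_\psi$ is at most $\eta/2+Ct_0^2+o(1)$. Choose $t_0$ small.

For the last assertion, let $E_n$ be the event that the $T_b(x_i,y_i)$ include a value below $\min I-1$ and a value above $\max I+1$. For large $n$, this event implies $I\subset Z(D)$ under either curve. By (A3) and full support, its probability under $b$ tends to some $\pi>0$. Take $\eta<\pi$.

The distance $|B_{b_n}(y)-B_b(y)|$ is a positive multiple of $n^{-\alpha}$. Suppose an estimator had the stated accuracy. Consider the event that $E_n$ occurs and the estimate is closer to $B_b(y)$ than to $B_{b_n}(y)$. Its probability would tend to $\pi$ under $b$ and to zero under $b_n$, contradicting the total variation bound. $\square$

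### 6.5 Proof of Theorem 3.3

By (A2) and the Cameron–Martin theorem, $Z$ and $Z+v$ have equivalent laws for every smooth $v$. Taking $v$ constant proves (a).

For (b), note that a curved solution of (2.3) has $L^3b'\wedge b''$ equal to a nonzero constant. Hence a curve that is exceptional on an interval is exceptional on every subinterval. By Theorem 3.1, it suffices to show that a curve exceptional on every $[-N,N]$ has a form in (3.1).

If such a curve is straight on $\mathbb R$, then either $\phi\equiv0$ or $1/\phi$ is affine without real zeros. The second case makes $H$ exponential, which is not admissible. So $b$ has the first form.

Otherwise $b$ determines $L$ up to a constant factor, through $b'\wedge b''$. Thus $L$ has no real zero and is constant, and $b'''=\kappa_0b'$ on $\mathbb R$ for some $\kappa_0$. Positivity of $f^Tb'$ excludes $\kappa_0<0$, and it makes $b$ straight if $\kappa_0=0$. Hence $b$ has the second form with $\kappa=\kappa_0^{1/2}$. Admissibility gives $A,A^*>0$, and $A^*/A$ is not constant because $b$ is curved.

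For (c), put $Q_c(x,z)=Q_b\{x,z+v(x)\}$, with $v=x^{(1)}/A$ for the first form and $v=\kappa^{-1}\log(A^*/A)$ for the second. This gives, respectively,
$$Q_c=\mu+x^{(1)}+Az,\qquad Q_c=\mu+A^*e^{\kappa z}-Ae^{-\kappa z}.$$
So $c$ is admissible and the two laws are equivalent. A common hyperplane $c(w)=b(z)$ would force $v\equiv z-w$, whereas $v$ is not constant.

Finally, the latent surfaces reconstructed from $Y$ under $b$ and $c$ differ by the bounded function $v$. With positive probability, both cover any prescribed intervals. By equivalence, an estimator with the property in (b) under both curves would converge at $y=Y(0)$ to both $B_b(y)$ and $B_c(y)$, almost surely on that event. These vectors are different. $\square$
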